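\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\St}{\mathbb{O}_{d,r}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Learning a Shared Subspace across Nonparametric Tasks\\ from Few Examples per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

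\begin{document}
\maketitle

\begin{abstract}
\noindent
Multi-task learning aims to recover a common representation from many tasks, each of which may be too small to learn alone. When the task-specific heads are nonparametric, the standard guarantees contain an error term that does not decrease with the number of tasks. In this work, we determine what additional tasks can achieve. We study $T$ multi-index regression tasks with $n$ noisy examples each. The tasks share an $r$-dimensional subspace, and each has its own unknown link of smoothness $s>1$ and its own unknown input density, comparable to a Gaussian. In fixed ambient dimension, the minimax error for the subspace is $(nT)^{-1/2}+(Tn^{s+1})^{-1/(r+2)}$ for all $n\ge3$ and $T\ge1$. It is $T^{-1/(r+4)}$ for $n=2$, and it does not vanish for $n=1$. The upper and lower bounds match up to logarithmic factors for fixed $n$, and up to $(nT)^{o(1)}$ in general. Two examples per task therefore remove the error floor for every rank $r$. On the other hand, once $n$ is fixed, no amount of link smoothness improves on $T^{-1/(r+2)}$. The upper bound learns an anisotropic kernel that matches examples within each task. The lower bound shows that task-specific input distributions can conceal a rotation of the subspace.
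\end{abstract}

\section{Introduction}

Since the work of Baxter \cite{Baxter}, learning a shared representation has been the standard explanation of how related tasks help one another. Each task applies its own predictor, called a head, to a feature map common to all tasks. In applications such as personalization, a task corresponds to a user. There are then many tasks, each with few examples and its own input distribution.

For linear heads, the benefit of having many tasks is well documented. A shared subspace can be estimated with an error that decreases as tasks are added \cite{Du,TJJ21}, and under suitable input distributions a constant number of examples per task suffices \cite{Kong,Duchi}. Meunier et al.\ \cite{Meunier} extended the study of linear heads to kernel representations. Aliakbarpour et al.\ \cite{Aliak} asked how few examples per task permit a representation to be learned. They showed that the answer is $r+2$ for noiseless halfspaces on $r$ linear features, and Alon et al.\ \cite{Alon} characterized when empirical risk minimization succeeds with bounded task size over finite realizable families.

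For richer heads, the general bounds of Maurer et al.\ \cite{Maurer} and Tripuraneni et al.\ \cite{TJJ20} apply, and the latter treat index models with unknown task-specific links explicitly. With $T$ tasks of $n$ examples, these bounds divide the complexity of the representation by $nT$, but they divide the complexity of the heads only by $n$. They consequently level off as $T$ grows. More recently, Cai, Chakraborty and Kpotufe \cite{CCK} pointed out that exact rates for shared subspace estimation are unknown in many settings. From geometric conditions on the task regression functions and their estimators, they derived sharp rates for linear regression and classification, and nearly sharp rates for additive-noise regression, in the regimes they consider.

A related literature concerns a single multi-index model. Anisotropic kernels adapted to the index space were developed in \cite{HJPS,Xia,DJS}, and a parametric rate under a known design was obtained in \cite{Yuan}. An unknown design without smoothness is known to complicate the estimation of finite-dimensional parameters \cite{Robins}. For the noise variance, Aronow and Lopatto \cite{AL} recently identified the minimax exponent in that situation.

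Much less is known when the heads are nonparametric, the input distributions vary between tasks, and the tasks are too small for any head to be estimated. This is an incidental parameter problem \cite{NS} in which every new task brings two unknown functions. Can the subspace still be recovered, how many examples per task are required, and how does the optimal error depend on $n$ and $T$? To our knowledge, these questions have remained open.

In this work, we answer them for multi-index tasks with H\"older links. Our contributions are the following.
\begin{itemize}
\item We construct an estimator that is consistent with two examples per task, whatever the rank $r$, and never fits a head. In ambient dimension $d$, it reaches any fixed accuracy with $O(d\log d)$ tasks (Theorem~\ref{thm:upper}).
\item We prove that its exponents in $n$ and $T$ are minimax optimal for every task size (Theorem~\ref{thm:lower}). A third example improves the rate from $T^{-1/(r+4)}$ to $T^{-1/(r+2)}$, and no larger fixed task size improves the exponent. For $n\ge 3$, the parametric rate $(nT)^{-1/2}$ holds precisely when $T\lesssim n^{2s/r-1}$, up to subpolynomial factors.
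\item We identify the unknown input distributions as the cause of the slower rates. If they are known, the rate is parametric for all $n\ge2$. The lower bound needs only densities within a factor $1+O(1/\log(nT))$ of the Gaussian.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:setup} states the problem. Sections~\ref{sec:method} and~\ref{sec:stat} describe the estimator and bound its statistical error. Sections~\ref{sec:upper} and~\ref{sec:lower} establish the upper and lower bounds, and Section~\ref{sec:conclusion} discusses what remains open. The lemmas are proved in Appendix~\ref{app:proofs}.

\section{Preliminary and Notation}\label{sec:prelim}

\begin{definition}[H\"older Class]
Let $s>1$ and $q=\lceil s\rceil-1$. The class $\cH^s(L)$ consists of all $g:\RR^r\to\RR$ with $\|\nabla^jg\|\le L$ for $0\le j\le q$ and $\|\nabla^qg(z)-\nabla^qg(z')\|\le L|z-z'|^{s-q}$.
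\end{definition}
We use operator norms, so the class is invariant under rotations. With $\alpha:=\min\{s-1,1\}$, its members satisfy $|\nabla g(z)-\nabla g(z')|\le L|z-z'|^\alpha$.

\begin{definition}[Subspace Distance]
Let $\St$ be the set of $d\times r$ matrices with orthonormal columns. For $U,V\in\St$, let $\dist(V,U):=\|VV^\top-UU^\top\|=\|(I-VV^\top)U\|$.
\end{definition}
This is the sine of the largest principal angle. It is at most $\|U-V\|$, and some orthogonal $O\in\RR^{r\times r}$ satisfies $\|UO-V\|\le\sqrt2\dist(V,U)$.

\begin{definition}[Design Class]
Let $\gamma_d$ be the standard Gaussian measure on $\RR^d$. The class $\cD(\Lambda)$ consists of all probability measures $P$ with $\Lambda^{-1}\le dP/d\gamma_d\le\Lambda$.
\end{definition}
If $x\sim P\in\cD(\Lambda)$ and $V\in\St$, then $V^\top x$ has density in $[\Lambda^{-1},\Lambda]$ relative to $\gamma_r$. Given $V^\top x$, the component $(I-VV^\top)x$ has density in $[\Lambda^{-2},\Lambda^2]$ relative to the standard Gaussian on the orthogonal complement of $V$.

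\medskip
{\bf Notation.} We write $|\cdot|$ for the Euclidean norm and set
\[
N:=nT,\qquad \tau:=\log N,\qquad \bar d:=d\log N .
\]
The constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $r,s,L,\Lambda,\lambda,\sigma$. They do not depend on $n,T,d$. In the lower bound they may also depend on a fixed integer $k$.

\section{Problem Setup}\label{sec:setup}

\subsection{Multi-task Multi-index Regression}

\begin{setting}\label{setting}
Let $d>r\ge1$ and $U\in\St$. For each task $t=1,\dots,T$ we observe
\[
y_{t,i}=g_t(U^\top x_{t,i})+\xi_{t,i},\qquad x_{t,i}\sim P_t,\qquad \xi_{t,i}\sim \mathcal N(0,\sigma^2),\qquad i=1,\dots,n,
\]
where $\sigma>0$ and all inputs and noise variables are independent. The matrix $U$, the links $g_t$ and the distributions $P_t$ are unknown. The goal is to estimate the column space of $U$.
\end{setting}

\begin{assumption}[Function Class]\label{as:f}
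Every $g_t$ belongs to $\cH^s(L)$, and for some $\lambda>0$,
\[
\frac1T\sum_{t=1}^T\int\nabla g_t\nabla g_t^\top\,d\gamma_r\succeq\lambda I_r .
\]
\end{assumption}

\begin{assumption}[Input Distribution]\label{as:x}
Every $P_t$ belongs to $\cD(\Lambda)$.
\end{assumption}

The matrix inequality is a task diversity condition. It requires each direction of the subspace to matter on average, while an individual task may use a single direction or none. The model constants $r,s,L,\Lambda,\lambda,\sigma$ are treated as known.

\subsection{Minimax Risk}

We study
\[
\cR(n,T):=\inf_{\hat U}\ \sup\ \EE\dist(\hat U,U),
\]
where the supremum is over all $U$, $(g_t)$ and $(P_t)$ satisfying Assumptions~\ref{as:f} and~\ref{as:x}. This loss controls transfer. For any new task $(g,P)\in\cH^s(L)\times\cD(\Lambda)$, a rotated copy of $g$ applied to $\hat U^\top x$ approximates $g(U^\top x)$ in $L^2(P)$ within $L\sqrt{2r\Lambda}\,\dist(\hat U,U)$. Table~\ref{tab:rates} summarizes our results.

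\begin{table}[t]
\centering
\caption{Minimax rates for fixed $d$, up to logarithmic factors. The last entry of the last row holds up to $(nT)^{o(1)}$. For the middle column see Remark~\ref{rem:known}.}\label{tab:rates}
\vspace{2mm}
\begin{tabular}{lll}
\toprule
Examples per task & Known $P_t$ & Unknown $P_t$\\
\midrule
$n=1$ & $1$ & $1$\\
$n=2$ & $T^{-1/2}$ & $T^{-1/(r+4)}$\\
fixed $n\ge3$ & $T^{-1/2}$ & $T^{-1/(r+2)}$\\
arbitrary $n\ge3$ & $(nT)^{-1/2}$ & $(nT)^{-1/2}+(Tn^{s+1})^{-1/(r+2)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Matching Examples with an Adaptive Kernel}\label{sec:method}

A candidate $V\in\St$ defines an anisotropic box kernel, under which two inputs are neighbors when their projections on $V$ fall in the same small cube. If $V$ is correct, neighbors from the same task have nearly equal mean responses, whatever the link of that task. Their differences can therefore be pooled over tasks to test $V$.

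Differencing matched observations to remove a nuisance function is classical in econometrics \cite{AP,Kyr}. For large tasks we also correct the differences by local polynomials. Corrected differences are used for variance estimation in \cite{AL}.

\subsection{Matched Blocks}

Let $n\ge2$. In each task, call the first $n_1:=\max\{2,\lceil n/2\rceil\}$ examples \emph{matching examples} and the others \emph{probes}. We use a large constant $A$ and small constants $c_1,b,c_0\in(0,1)$, chosen in this order. Set
\[
\ell:=c_1n^{-1/r},\qquad M:=Tn^2h^r,\qquad \varepsilon:=\sqrt{\bar d/M},
\]
where the bandwidth $h\le c_0\ell$ is such that $\ell/(2h)$ is an integer.

The \emph{cells} are the cubes of the grid $\ell\mathbb Z^r$ that meet $\{|z|\le A\}$. In each cell, we divide one corner subcube of side $\ell/2$ into \emph{bins} of side $h$. Outside that subcube we place $K$ disjoint \emph{anchor boxes}, where $K$ is the dimension of the space of polynomials of degree less than $s$ on $\RR^r$. The boxes are rescaled copies of fixed small cubes around a unisolvent set. Any choice of one point per box thus has Lagrange polynomials whose gradients are $O(1/\ell)$ on the cell. If $n_1<K+2$, we use no anchor boxes and put $K=0$.

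Fix $V$ and write $z=V^\top x$. A cell is \emph{full} for task $t$ if some bin contains at least two projected matching inputs of that task and every anchor box contains at least one. From each full cell we extract one \emph{block}, by a fixed rule that uses only these projections. It consists of $(x_1,y_1),(x_2,y_2)$ from a common bin and of $(x_j,y_j)$, $3\le j\le K+2$, one from each anchor box. If $n\ge3$, each block also receives its own probe $(x_0,y_0)$ from the same task. There are enough probes, because a task has at most $n_1/2$ blocks.

Let $\pi_j$ be the Lagrange polynomials of the anchors. The corrected difference of the block is
\begin{equation}\label{eq:R}
R:=y_1-y_2-\sum_{j=3}^{K+2}\big(\pi_j(z_1)-\pi_j(z_2)\big)y_j .
\end{equation}

\subsection{Scores and the Estimator}

The first score needs only pairs:
\[
Q(V):=\frac1M\sum_{\rm blocks}\big((y_1-y_2)^2-2\sigma^2\big).
\]
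A misalignment of size $\delta$ changes its mean by order $\delta^2$. The difference $y_1-y_2$ itself changes by order $\delta$, but the sign of the change depends on the link and can cancel across tasks. The probe supplies this sign.

For a test direction $B\in\RR^{d\times r}$ with $\|B\|\le1$, let $v:=B^\top(x_1-x_2)$, and let $\mathsf B$ be the ball with center $z_1+bv$ and radius $b^2$. Define
\[
W:=\frac{\one\{|v|\le A,\ z_0\in\mathsf B\}}{b\,\gamma_r(\mathsf B)},\qquad
S(V,B):=\frac1M\sum_{\rm blocks}W\,R\,\Big(y_0-\frac{y_1+y_2}2\Big).
\]
If $U-V\approx\delta B$, then $R$ and $y_0-(y_1+y_2)/2$ have means close to $\delta\nabla g_t(z_1)^\top v$ and $b\nabla g_t(z_1)^\top v$. The product of these leading terms is nonnegative for every link and every input distribution.

Let $\cV$ and $\cB$ be $1/N$-nets of $\St$ and of $\{\|B\|\le1\}$, each with at most $(3N)^{dr}$ elements. For a large constant $C_1$, let
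\[
\cV_0:=\{V\in\cV:\ Q(V)\le C_1(h^2+\varepsilon)\}.
\]
For $n=2$, the estimator $\hat U$ is any element of $\cV_0$. For $n\ge3$, it is
\begin{equation}\label{eq:est}
\hat U\in\operatorname*{argmin}_{V\in\cV_0}\ \max_{B\in\cB}S(V,B).
\end{equation}
If $\cV_0$ is empty, $\hat U$ is arbitrary.

\section{Error Analysis of the Matching Scores}\label{sec:stat}

Let $\bar Q(V)$ and $\bar S(V,B)$ be the conditional means of the scores given the projections $V^\top x$ of all matching inputs. We decompose
\[
Q=\underbrace{\bar Q}_{\rm I}+\underbrace{(Q-\bar Q)}_{\rm III},\qquad
S=\underbrace{\bar S}_{\rm II}+\underbrace{(S-\bar S)}_{\rm IV}.
\]
Terms I and II carry the information about $U$ and are studied in Section~\ref{sec:upper}. Terms III and IV are statistical errors.

\subsection{Number of Informative Blocks}

When $n$ is small, most tasks produce no block. The next lemma shows that the blocks nevertheless represent the whole collection of tasks.

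\begin{lemma}\label{lem:blocks}
Let $C_0\ge1$, and let $\nu_1,\dots,\nu_T:\RR^r\to[0,C_0]$ be deterministic functions with
\[
|\nu_t(z)-\nu_t(z')|\le C_0|z-z'|^\alpha,\qquad \frac1T\sum_t\int\nu_t\,d\gamma_r\ge\frac1{C_0}.
\]
Suppose $A$ is large and $c_1$ is small in terms of $C_0$ and the model constants. For each $V$, with probability at least $1-2e^{-cM}$, there are at most $CM$ blocks and $\sum_{\rm blocks}\nu_t(z_1)\ge cM$, where $t$ is the task of the block. The constants may depend on $C_0,A,c_1$, but not on $b,c_0$.
\end{lemma}

We only apply Lemma~\ref{lem:blocks} with $C_0$ determined by the model constants, so $A$ and $c_1$ can be fixed once.

\subsection{Statistical Error of the Scores}

\begin{lemma}\label{lem:conc}
If $\varepsilon$ is smaller than a suitable constant, then with probability at least $1-1/N$,
\[
\max_{V\in\cV}|Q(V)-\bar Q(V)|\le C\varepsilon,\qquad
\max_{V\in\cV,\,B\in\cB}|S(V,B)-\bar S(V,B)|\le C_b\,\varepsilon ,
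\]
where the second bound applies for $n\ge3$. Neither constant depends on $c_0$, and only $C_b$ depends on $b$.
\end{lemma}

The proofs are given in Appendices~\ref{app:blocks} and~\ref{app:conc}.

\section{Estimation Error for the Shared Subspace}\label{sec:upper}

Throughout this section, Assumptions~\ref{as:f} and~\ref{as:x} hold.

\subsection{Two Examples Give a Quadratic Signal}

\begin{lemma}\label{lem:quad}
For each $V\in\St$, with probability at least $1-2e^{-cM}$,
\[
c\dist(V,U)^2\le\bar Q(V)\le C\big(\dist(V,U)^2+h^2\big).
\]
The constants do not depend on $b,c_0$.
\end{lemma}

\subsection{A Third Example Gives a Linear Signal}

\begin{lemma}\label{lem:lin}
Let $n\ge3$ and let $b$ be a sufficiently small constant. Suppose $c_0\le b^2$ and $N\ge b^{-2}$. For each $V$ with $\dist(V,U)\le b^2/2$, with probability at least $1-2e^{-cM}$,
\[
c\dist(V,U)-Ch\ell^{s-1}\le\max_{B\in\cB}\bar S(V,B)\le C\big(\dist(V,U)+h\ell^{s-1}\big).
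\]
\end{lemma}

Lemmas~\ref{lem:quad} and~\ref{lem:lin} are proved in Appendices~\ref{app:quad} and~\ref{app:lin}.

\subsection{Estimation Error Bound}

\begin{theorem}\label{thm:upper}
Consider Setting~\ref{setting} with $n\ge2$, under Assumptions~\ref{as:f} and~\ref{as:x}. Let $h$ be the largest bandwidth allowed in Section~\ref{sec:method} that does not exceed
\[
h_*:=\begin{cases}(\bar d/T)^{1/(r+4)},&n=2,\\ n^{(s-1)/r}\big(\bar d/(Tn^{s+1})\big)^{1/(r+2)},&n\ge3.\end{cases}
\]
Then, with probability at least $1-2/N$ and also in expectation,
\[
\dist(\hat U,U)\le C\cdot
\begin{cases}
\Big(\dfrac{d\log N}{T}\Big)^{\frac1{r+4}},&n=2,\\[3mm]
\Big(\dfrac{d\log N}{nT}\Big)^{\frac12}+\Big(\dfrac{d\log N}{Tn^{s+1}}\Big)^{\frac1{r+2}},&n\ge3.
\end{cases}
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Denote by $\delta_N$ the expression multiplying $C$. Since the loss is at most $1$, we may assume that $\delta_N$ is smaller than any fixed constant.

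\medskip\noindent
$\bullet$ {\bf Choice of bandwidth.} We have $h\asymp\min\{\ell,h_*\}$. Substituting into $M=Tn^2h^r$ gives
\begin{equation}\label{eq:balance}
h^2+\varepsilon\lesssim\delta_N^2\quad(n=2),\qquad h\ell^{s-1}+\varepsilon\lesssim\delta_N\quad(n\ge3).
\end{equation}
In particular $\varepsilon$ is small and $N$ is large. Moreover $1/N\lesssim\varepsilon$, because $M\le N$. As $M=\bar d/\varepsilon^2$, we have $4|\cV|e^{-cM}\le1/N$. With probability at least $1-2/N$, the conclusions of Lemmas~\ref{lem:conc}--\ref{lem:lin} therefore hold for all $V\in\cV$ to which they apply. We work on this event.

\medskip\noindent
$\bullet$ {\bf Terms I and III.} Take $V^*\in\cV$ with $\|V^*-U\|\le1/N$. By Lemmas~\ref{lem:conc} and~\ref{lem:quad}, $V^*\in\cV_0$ if $C_1$ is large. The same lemmas give
\begin{equation}\label{eq:stage1}
\dist(V,U)^2\le C(h^2+\varepsilon)\qquad\text{for all }V\in\cV_0,
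\end{equation}
where $C$ does not depend on $b,c_0$. Together with \eqref{eq:balance}, this proves the case $n=2$.

\medskip\noindent
$\bullet$ {\bf Terms II and IV.} Let $n\ge3$. Since $h\le c_0$, we can choose $c_0$ so that, for small $\varepsilon$, \eqref{eq:stage1} implies $\dist(V,U)\le b^2/2$ on $\cV_0$. Lemmas~\ref{lem:conc} and~\ref{lem:lin} and the definition \eqref{eq:est} then yield
\[
c\dist(\hat U,U)-C(h\ell^{s-1}+\varepsilon)\le\max_BS(\hat U,B)\le\max_BS(V^*,B)\le C(h\ell^{s-1}+\varepsilon).
\]

\noindent
$\bullet$ {\bf Combining the bounds.} By \eqref{eq:balance}, $\dist(\hat U,U)\lesssim\delta_N$. The complementary event adds at most $2/N\lesssim\delta_N$ to the expectation.
\end{proof}

\section{Minimax Lower Bound for the Shared Subspace}\label{sec:lower}

In this section $\Lambda>1$, and $\lambda\le\lambda_0$ for a sufficiently small $\lambda_0(r,s,L)>0$. All statements are for large $N$. For $\delta\in(0,1]$, let
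\[
U_0:=(e_1,\dots,e_r),\qquad U_1:=\big(\sqrt{1-\delta^2}\,e_1+\delta e_{r+1},\,e_2,\dots,e_r\big),
\]
so that $\dist(U_0,U_1)=\delta$. Let $\Omega$ be the set of $x\in\RR^d$ whose first $r+1$ coordinates lie in $[-\tau,\tau]$. On $\Omega$ we have $|U_1^\top x-U_0^\top x|\le2\delta\tau$.

\begin{definition}[Hidden Rotation]
A rotation of size $\delta$ \emph{can be hidden} if there are two priors on a task $(g,P)$, indexed by $\iota\in\{0,1\}$, with the following property. When the subspace is $U_\iota$ and $T$ tasks are drawn independently from prior $\iota$, Assumptions~\ref{as:f} and~\ref{as:x} hold with probability $1-o(1)$, and the two laws of the data have total variation distance $o(1)$.
\end{definition}

If a rotation of size $\delta$ can be hidden, every estimator errs by at least $\delta/2$ with probability $1/2-o(1)$ under one of the priors. Hence
\begin{equation}\label{eq:lecam}
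\cR(n,T)\ge\delta/8 .
\end{equation}

At a few well-separated inputs, a small smooth change of the link can undo the effect of a rotation. The difficulty is that this change depends on the inputs, whereas the link must be chosen before they are drawn. We resolve it by making the link and the input distribution dependent under the prior. Coupling a random regression function with a random design is a technique of \cite{Robins}, and \cite{AL} combine it with moment matching of fixed order. Here the coupling comes from a Poisson process, and it produces a prescribed shift of the link coefficients.

\subsection{Input Distributions Can Shift the Link}

\begin{definition}[$k$-Kernel]
A \emph{$k$-kernel} on $E\subset\RR^d$ is a list $F=(F_1,\dots,F_k)$ of symmetric functions $F_m:E^m\to\RR$. If a sample $\mathbf x=(x_1,\dots,x_n)$ has exactly $m\le k$ points in $E$, then $F(\mathbf x)$ denotes the value of $F_m$ at these points, with $F_0:=0$. We set $\|F\|_\otimes:=\max_m\|F_m\|_\otimes$, where
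\[
\|F_m\|_\otimes:=\inf\Big\{\sum_{l\ge1}|a_l|:\ F_m=\sum_{l\ge1}a_l\prod_{i=1}^m\varphi_{l,i}(x_i),\ \ \varphi_{l,i}:E\to[-1,1]\text{ measurable}\Big\}.
\]
\end{definition}

The same formula defines $\|\cdot\|_\otimes$ for functions that are not symmetric. This norm dominates the supremum norm and is submultiplicative under pointwise products.

\begin{lemma}\label{lem:rep}
Let $F$ be a $k$-kernel on $E$ and let $0<\eta<1$. There is a countably supported signed measure $\rho$ on functions $q:\RR^d\to[1-\eta,1]$ that equal $1$ outside $E$, with total variation at most $C\eta^{-2k}\|F\|_\otimes$, such that
\[
\int\Big(\prod_{i=1}^nq(x_i)-1\Big)\,d\rho(q)=F(\mathbf x)
\]
whenever $\mathbf x$ has at most $k$ points in $E$.
\end{lemma}

\begin{lemma}[Shift Lemma]\label{lem:shift}
Let $\cA$ be a totally ordered set with $|\cA|\le N^5$. Let $E_a\subset\Omega$, $a\in\cA$, be such that each point lies in $O(\tau)$ of these sets. Suppose that $n\le k$ or that $\sum_a(2n\gamma_d(E_a))^{k+1}\le N^{-2}$. Let $\cG$ be the set of $\mathbf x\in\Omega^n$ with at most $k$ points in each $E_a$.

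Let $\theta=(\theta_a)_{a\in\cA}$, where each $\theta_a$ is a vector of dimension $O(1)$. Let $\beta_a(\theta,\mathbf x)$ be a vector of the same dimension that is affine in $(\theta_{a'})_{a'<a}$ and does not depend on the rest of $\theta$. Suppose its coefficients are $k$-kernels on $E_a$ whose norms sum to $O(\tau^{-6k-3})$. Put $\beta=0$ for $\mathbf x\notin\cG$.

Then there are two priors on $(\theta,P)$ and a probability measure $\mu$ on $\cG$ such that the following hold when $\mathbf x\sim P^{\otimes n}$.
\begin{enumerate}
\item[(i)] Under both priors $|\theta|_\infty\le1$, and $P\in\cD(\Lambda)$ with probability at least $1-N^{-2}$.
\item[(ii)] Under $\mu$, any $j$ of the inputs have joint density at most $2^{j+1}$ relative to $\gamma_d^{\otimes j}$.
\item[(iii)] The law of $(\theta,\mathbf x)$ under prior $0$ and the law of $(\theta+\beta(\theta,\mathbf x),\mathbf x)$ under prior $1$ are both within total variation $O(N^{-2})$ of $\mathcal N(0,\tau^{-2}I)\otimes\mu$.
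\end{enumerate}
\end{lemma}

\subsection{Hiding a Rotation}

Our first application interpolates the effect of the rotation at every input that is not too close to other inputs of its task.

\begin{lemma}\label{lem:hide}
Fix $k\ge3$. Suppose either $n\le k$ and $\ell=1$, or $\ell=(N^{-4/k}/n)^{1/r}$. If $Tn^2\ell^{r+2s}\ge1$, then a rotation of size
\[
\delta=\tau^{-7k-4}\Big(\frac{\ell^{r(s-1)}}{Tn^2}\Big)^{\frac1{r+2}}
\]
can be hidden.
\end{lemma}

With two examples, a random phase also removes the first-order information carried by close pairs.

\begin{lemma}\label{lem:hide2}
If $n=2$, a rotation of size $\delta=\tau^{-17}T^{-1/(r+4)}$ can be hidden. If $n=1$, a rotation of size $1$ can be hidden, even with $P_t=\gamma_d$ for all $t$.
\end{lemma}

Lemmas~\ref{lem:rep}--\ref{lem:hide2} are proved in Appendices~\ref{app:rep}--\ref{app:hide2}.

\subsection{Minimax Error Bound}

\begin{theorem}\label{thm:lower}
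Let $d>r\ge1$, $s>1$, $\Lambda>1$ and $\lambda\le\lambda_0$.
\begin{enumerate}
\item[(a)] For all large $T$, $\cR(1,T)\ge1/8$ and $\cR(2,T)\ge c\,(\log T)^{-17}\,T^{-1/(r+4)}$.
\item[(b)] For each fixed $n\ge3$ and all large $T$, $\cR(n,T)\ge c_n(\log T)^{-7n-4}\,T^{-1/(r+2)}$.
\item[(c)] For each $\epsilon>0$ there is $N_\epsilon$ such that all $n\ge3$ and $T\ge1$ with $nT\ge N_\epsilon$ satisfy
\[
\cR(n,T)\ge c\,(nT)^{-1/2}+(nT)^{-\epsilon}\,(Tn^{s+1})^{-1/(r+2)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We combine \eqref{eq:lecam} with the preceding lemmas.

\medskip\noindent
$\bullet$ {\bf Fixed task size.} Part (a) follows from Lemma~\ref{lem:hide2}. Part (b) follows from Lemma~\ref{lem:hide} with $k=n$ and $\ell=1$.

\medskip\noindent
$\bullet$ {\bf The parametric term.} Define
\begin{equation}\label{eq:g0}
\psi_0(z):=c_2\sum_{i=1}^r\sin z_i ,
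\end{equation}
with $c_2>0$ chosen so that $\psi_0\in\cH^s(L/2)$. For $\lambda_0$ small, we have
\[
\int\nabla\psi_0\nabla\psi_0^\top d\gamma_r\succeq c_2^2\Var_{\gamma_1}(\cos)\,I\succeq4\lambda_0I .
\]
Let every task be $(\psi_0,\gamma_d)$. The Kullback--Leibler divergence between the laws of the data under $U_0$ and $U_1$ is $O(N\delta^2)$. Pinsker's inequality with $\delta=cN^{-1/2}$ gives $\cR(n,T)\gtrsim N^{-1/2}$.

\medskip\noindent
$\bullet$ {\bf The nonparametric term.} Fix $k\ge3$, take $\ell^r=N^{-4/k}/n$, and put
\[
\delta_*:=\Big(\frac{\ell^{r(s-1)}}{Tn^2}\Big)^{\frac1{r+2}}=N^{-\frac{4(s-1)}{k(r+2)}}(Tn^{s+1})^{-\frac1{r+2}} .
\]
If $Tn^2\ell^{r+2s}\ge1$, Lemma~\ref{lem:hide} gives $\cR(n,T)\ge\tau^{-7k-4}\delta_*/8$. Otherwise
\[
\delta_*^2=\frac{(Tn^2\ell^{r+2s})^{r/(r+2)}}{Tn^2\ell^r}\le N^{4/k-1},
\]
and the parametric bound gives $\cR(n,T)\gtrsim N^{-2/k}\delta_*$. Taking $k$ large in terms of $\epsilon$ and averaging with the parametric bound proves (c).
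\end{proof}

\begin{remark}[Known Input Distributions]\label{rem:known}
Suppose the $P_t$ are known, $d$ is fixed and $n\ge2$. A split-sample moment estimator in the spirit of \cite{Kong,Yuan} then has risk $O(N^{-1/2})$, with a constant depending on $d$. To see this, let $f_t=g_t(U^\top\cdot)$ and let $H_{\mathbf m}$ be the orthonormal Hermite polynomials on $\RR^d$. The vectors
\[
a_{t,\mathbf m}:=\int H_{\mathbf m}\nabla f_t\,d\gamma_d=\int f_t\,(xH_{\mathbf m}-\nabla H_{\mathbf m})\,d\gamma_d
\]
lie in the column space of $U$. The possible gradients $\nabla f_t$ form a compact subset of $L^2(\gamma_d)$. For a large constant $m_0$, the matrix $T^{-1}\sum_t\sum_{|\mathbf m|\le m_0}a_{t,\mathbf m}a_{t,\mathbf m}^\top$ therefore has $r$-th eigenvalue at least $\lambda/2$. Importance-weighted averages over the two halves of a task are independent unbiased estimates of $a_{t,\mathbf m}$, with variance $O(1/n)$. Their symmetrized products estimate the matrix with mean squared error $O(1/N)$, and the Davis--Kahan theorem gives the claim. The parametric lower bound above uses $P_t=\gamma_d$, so this rate is sharp.
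\end{remark}

\section{Conclusion and Discussions}\label{sec:conclusion}

We determined the minimax exponents for learning a subspace shared by nonparametric regression tasks with unknown task-specific input distributions. The error floor of the general multi-task bounds can be removed with two examples per task, and a third example changes the exponent. Tasks and examples are not interchangeable. In the nonparametric regime they enter through the product $Tn^{s+1}$, so smoothness of the links can be exploited only by enlarging the tasks.

\paragraph{Limitations and future directions.}
The upper and lower bounds differ by logarithmic factors for fixed $n$, and by $(nT)^{o(1)}$ in general. We have not shown that the dependence on $d$ in Theorem~\ref{thm:upper} is optimal. The estimator searches a net of size exponential in $dr$ and uses the model constants, including the common noise variance. The lower bound uses input densities that oscillate at small scales, and smooth densities may permit faster rates. Links with $s\le1$ and nonlinear representations are also left for future work.

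\appendix

\section{Deferred Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

\begin{proof}
Choose $A$ with $C_0\gamma_r(|z|>A)\le1/(4C_0)$. Choose $c_1$ so that each $\nu_t$ oscillates by at most $1/(4C_0)$ on a cell, $\Lambda\ell^r\le1/(2n)$, and $\sqrt r\,\ell\le1$.

\medskip\noindent
$\bullet$ {\bf Probability that a cell is full.} On the cells, the Lebesgue density of $V^\top x$ is bounded above and below by constants. Two given inputs thus fall in a common bin of a given cell with probability $\asymp\ell^rh^r$. A union bound over pairs shows that the cell is full with probability $O(n^2\ell^rh^r)$.

For the reverse bound, consider the event that the cell contains exactly $K+2$ matching inputs, two in a common bin and one in each anchor box. Since $n_1\ge K+2$, its probability is at least
\[
c\,n^{K+2}\cdot\ell^{rK}\cdot\ell^rh^r\cdot\big(1-\tfrac1{2n}\big)^n\gtrsim n^2\ell^rh^r .
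\]

\noindent
$\bullet$ {\bf Informative cells.} Call a task--cell pair informative if $\nu_t\ge1/(4C_0)$ throughout the cell. For any other pair, $\nu_t\le1/(2C_0)$ throughout the cell. If there are $I$ informative pairs, then
\[
\frac1{C_0}\le\frac1T\sum_t\int\nu_t\,d\gamma_r\le\frac1{4C_0}+\frac1{2C_0}+\frac{C_0\ell^rI}{T}.
\]
Hence $I\gtrsim T\ell^{-r}$, while there are $O(T\ell^{-r})$ pairs altogether. The expected number of full pairs and the expected number of full informative pairs are both $\asymp M$.

Being full is a nondecreasing function of the counts in the bins and anchor boxes of the cell. Different pairs use disjoint collections of counts. Lemma~\ref{lem:na} applied to the two sums completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

\begin{proof}
Fix $V,B$ and condition on the projected matching inputs. By Lemma~\ref{lem:blocks} with $\nu_t\equiv1$, there are at most $CM$ blocks, except with probability $2e^{-cM}$. Distinct blocks use distinct examples, so their contributions are conditionally independent.

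The links and the coefficients in \eqref{eq:R} are bounded, the noise is Gaussian, and $W$ is bounded in terms of $A$ and $b$. Each contribution therefore has bounded sub-exponential norm. Lemma~\ref{lem:bern} with $u=C\bar d$ bounds the deviation of each score by a constant times $\varepsilon+\varepsilon^2$. A union bound over at most $(3N)^{2dr}$ pairs $(V,B)$ finishes the proof, because $M=\bar d/\varepsilon^2$ is a large multiple of $\bar d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}

\begin{proof}
Let $f_t=g_t(U^\top\cdot)$ and $\delta=\dist(V,U)$. Replacing $U$ by $UO$ and $g_t$ by $g_t(O\,\cdot)$ preserves $f_t$ and the assumptions, so we may assume $\|U-V\|\le\sqrt2\delta$.

A block contributes $\EE[(f_t(x_1)-f_t(x_2))^2\mid z_1,z_2]$ to $M\bar Q(V)$. We have
\[
|f_t(x_1)-f_t(x_2)|\le L|z_1-z_2|+L|(U-V)^\top(x_1-x_2)|,
\]
so the contribution is $O(h^2+\delta^2)$. This gives the upper bound whenever there are at most $CM$ blocks.

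For the lower bound we may assume $\delta>0$. Define
\[
\nu_t(z):=\delta^{-2}\Var_{x\sim\gamma_d}\big(f_t(x)\mid V^\top x=z\big).
\]
The inputs $x_1,x_2$ are conditionally independent, and a variance is a minimum of mean squared deviations. The contribution is therefore at least $\Var(f_t(x_1)\mid z_1)\ge\Lambda^{-2}\delta^2\nu_t(z_1)$. It remains to verify the hypotheses of Lemma~\ref{lem:blocks}.

\medskip\noindent
$\bullet$ {\bf Regularity.} For $w$ orthogonal to $V$, the map $w\mapsto f_t(Vz+w)$ is $L\delta$-Lipschitz. The difference of two such maps, at $z$ and $z'$, is $L\delta|z-z'|^\alpha$-Lipschitz. The Gaussian Poincar\'e inequality gives $\sqrt{\nu_t}\le L$ and $|\sqrt{\nu_t(z)}-\sqrt{\nu_t(z')}|\le L|z-z'|^\alpha$.

\medskip\noindent
$\bullet$ {\bf Average size.} The integral of $\nu_t$ does not depend on the bases of the two subspaces. Choose them so that $U^\top V={\rm diag}(\cos\vartheta_1,\dots,\cos\vartheta_r)$ with $\sin\vartheta_1=\delta$. Let $\hat g_{t,\mathbf m}$ be the coefficients of $g_t$ in the orthonormal Hermite basis. Mehler's formula gives
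\[
\delta^2\int\nu_t\,d\gamma_r=\sum_{\mathbf m}\hat g_{t,\mathbf m}^2\Big(1-\prod_i\cos^{2m_i}\vartheta_i\Big)\ge\delta^2\sum_{m_1\ge1}\hat g_{t,\mathbf m}^2=\delta^2\mathcal J(g_t),
\]
where $\mathcal J(g):=\EE\Var(g(Z)\mid Z_2,\dots,Z_r)$ for $Z\sim\gamma_r$.

We claim that some constant $C$ satisfies
\begin{equation}\label{eq:compact}
\int(\partial_1g)^2d\gamma_r\le\lambda/2+C\mathcal J(g)\qquad\text{for all }g\in\cH^s(L).
\end{equation}
Otherwise there is a sequence in $\cH^s(L)$ along which $\mathcal J\to0$ while the left side exceeds $\lambda/2$. Since $s>1$, a subsequence converges locally uniformly together with its gradients. By bounded convergence, the limit $g$ has $\mathcal J(g)=0$ and $\int(\partial_1g)^2d\gamma_r\ge\lambda/2$. The first property forces $\partial_1g=0$, a contradiction.

Averaging \eqref{eq:compact} over the tasks and using Assumption~\ref{as:f} gives $T^{-1}\sum_t\int\nu_t\,d\gamma_r\ge\lambda/(2C)$. Lemma~\ref{lem:blocks} now applies.
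\end{proof}

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

\begin{proof}
After a rotation as above, $E:=U-V$ has norm $\delta\in[\dist(V,U),\sqrt2\dist(V,U)]$, so $\delta\le b^2$. Fix a block and drop the task index. Expectations below are conditional on the projected matching inputs.

Let $R^\circ$ and $H^\circ$ be $R$ and $y_0-(y_1+y_2)/2$ with each $y_j$ replaced by its mean $g(z_j+E^\top x_j)$. The noise parts of these two factors are uncorrelated, since $\EE(\xi_1-\xi_2)(\xi_1+\xi_2)=0$. The block thus contributes $\EE[WR^\circ H^\circ]$ to $M\bar S(V,B)$.

\medskip\noindent
$\bullet$ {\bf Bias of the corrected difference.} Let $\mathcal Ig=\sum_{j\ge3}g(z_j)\pi_j$. The operator $\mathcal I$ reproduces the Taylor polynomial of $g$ at $z_1$ of degree $\lceil s\rceil-1$. On the cell, the Taylor remainder is $O(\ell^s)$ and its gradient is $O(\ell^{s-1})$. It follows that $|\nabla(g-\mathcal Ig)|\lesssim\ell^{s-1}$ there, and
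\begin{equation}\label{eq:bias}
|(g-\mathcal Ig)(z_1)-(g-\mathcal Ig)(z_2)|\lesssim h\ell^{s-1}.
\end{equation}
If no anchors are used, then $n$ is bounded and $\ell\asymp1$, so \eqref{eq:bias} holds with $\mathcal I=0$.

The anchor coefficients in \eqref{eq:R} are $O(h/\ell)$. Hence $|R^\circ|\lesssim h\ell^{s-1}+\sum_{j\ge1}|E^\top x_j|$. Since $W$ and $H^\circ$ are bounded, $|\bar S(V,B)|\lesssim h\ell^{s-1}+\delta$ for all $B$ when there are at most $CM$ blocks. This proves the upper bound, and also the lower bound if $\delta=0$.

\medskip\noindent
$\bullet$ {\bf Expansion of the two factors.} Let $\delta>0$ and choose $B\in\cB$ with $\|B-E/\delta\|\le1/N$. From here on, constants do not depend on $b$. Put
\[
G:=1+\sum_{j=0}^{K+2}\Big(|E^\top x_j|/\delta+N\,|(B-E/\delta)^\top x_j|\Big).
\]
Each of $h$, $h/\ell$, $\delta$ and $1/N$ is at most $b^2$. We expand
\[
g(z_j+E^\top x_j)=g(z_j)+\nabla g(z_j)^\top E^\top x_j+O(|E^\top x_j|^{1+\alpha}).
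\]
On $\{W\ne0\}$ we also have $|v|\le A$ and $|z_0-z_1-bv|\le b^2$. With \eqref{eq:bias}, this gives on that event
\[
R^\circ=\delta\,\nabla g(z_1)^\top v+O\big(h\ell^{s-1}+\delta b^\alpha G^2\big),\qquad
H^\circ/b=\nabla g(z_1)^\top v+O(b^\alpha G).
\]
The probe is independent of the other examples, so
\[
\Lambda^{-1}\one\{|v|\le A\}\le\EE[bW\mid x_1,\dots,x_{K+2}]\le\Lambda .
\]
All projections are bounded on $\{W\neq0\}$, and the orthogonal components have conditional densities at most $\Lambda^2$ relative to the Gaussian. Therefore $\EE[bWG^3]\lesssim1$, and
\begin{equation}\label{eq:signal}
\EE[WR^\circ H^\circ]\ge\frac\delta\Lambda\,\EE\big[(\nabla g(z_1)^\top v)^2\one\{|v|\le A\}\big]-C\big(\delta b^\alpha+h\ell^{s-1}\big).
\end{equation}

\noindent
$\bullet$ {\bf Size of the main term.} Let $B_\perp=(I-VV^\top)B$. Then $\|B_\perp\|\ge1/\sqrt2-1/N\ge1/2$. Let $u$ be a leading right singular vector of $B_\perp$, which is deterministic.

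Write $v=v_0+v'$, where $v_0=B^\top V(z_1-z_2)$ has $|v_0|\le1$ and $v'=B_\perp^\top(x_1-x_2)$. At the cost of a factor $\Lambda^{-4}$, we may compute the expectation in \eqref{eq:signal} with $v'\sim\mathcal N(0,2B_\perp^\top B_\perp)$. For $a\in\RR^r$, the symmetry of $v'$ and the Cauchy--Schwarz inequality give
\begin{align*}
\EE\big[(a^\top v)^2\one\{|v|\le A\}\big]&\ge\EE\big[(a^\top v')^2\one\{|v'|\le A-1\}\big]\\
&\ge2|B_\perp a|^2\Big(1-\sqrt{3\,\mathbb P(|v'|>A-1)}\Big)\ge\frac{(a^\top u)^2}4,
\end{align*}
provided $A$ is large in terms of $r$.

The functions $\nu_t=(u^\top\nabla g_t)^2$ satisfy the hypotheses of Lemma~\ref{lem:blocks} by Assumption~\ref{as:f}. Summing \eqref{eq:signal} over the blocks gives $\bar S(V,B)\ge c\delta-C\delta b^\alpha-Ch\ell^{s-1}$ with the stated probability. We finally choose $b$ with $Cb^\alpha\le c/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

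\begin{proof}
Take a nearly optimal expansion of $F_m$. Split each factor into its positive and negative parts, and symmetrize. The polarization identity
\[
\sum_{\varpi\in S_m}\prod_{i=1}^m\varphi_{\varpi(i)}(x_i)=\sum_{I\subset\{1,\dots,m\}}(-1)^{m-|I|}\prod_{i=1}^m\sum_{j\in I}\varphi_j(x_i)
\]
then gives $F_m=\sum_la_l\prod_i\varphi_l(x_i)$, with $0\le\varphi_l\le1$ and $\sum_l|a_l|\le C\|F\|_\otimes$. By linearity, it suffices to treat a kernel that equals $\prod_i\varphi(x_i)$ on $m$ points and vanishes on any other number of points.

Let $q_{t,u}=t(1-u\varphi)$ on $E$ and $q_{t,u}=1$ elsewhere, for $t\in[1-\eta/2,1]$ and $u\in[0,\eta/2]$. If $\mathbf x$ has $m'\le k$ points in $E$, then
\[
\prod_iq_{t,u}(x_i)-1=t^{m'}\prod_{x_i\in E}(1-u\varphi(x_i))-1 .
\]
This polynomial has degree at most $k$ in each of $t,u$. Its coefficient of $t^mu^m$ is
\[
(-1)^m\one\{m'=m\}\prod_{x_i\in E}\varphi(x_i).
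\]
By Lagrange interpolation, that coefficient is a fixed linear combination of the values on an equispaced $(k+1)\times(k+1)$ grid in the rectangle. The absolute values of the weights sum to $O(\eta^{-2k})$. These weights, multiplied by $(-1)^m$, define $\rho$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

\begin{proof}
Let $\phi$ be the density of $\mathcal N(0,\tau^{-2}I)$. For $\mathbf x\in\cG$,
\begin{equation}\label{eq:gauss}
\phi(\theta+\beta)=\phi(\theta)\exp\Big(\sum_aF_a\Big),\qquad F_a:=-\tau^2\big(\theta_a^\top\beta_a+|\beta_a|^2/2\big).
\end{equation}
Each $F_a=\sum_{\mathbf m}\theta^{\mathbf m}F_{a,\mathbf m}$ is a polynomial in $\theta$. By submultiplicativity, its coefficients are $k$-kernels on $E_a$ with $\sum_{\mathbf m}\|F_{a,\mathbf m}\|_\otimes=O(\tau^{-6k-1})$.

Apply Lemma~\ref{lem:rep} with $\eta=\tau^{-3}$ to obtain measures $\rho_{a,\mathbf m}$. The positive measure $\bar\rho_a:=\sum_{\mathbf m}|\rho_{a,\mathbf m}|$ has mass $O(1/\tau)$, which is at most $1$ for large $N$. For $|\theta|_\infty\le1$ and $\iota\in\{0,1\}$, define
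\[
\rho_a^{\iota,\theta}:=\bar\rho_a+\iota\sum_{\mathbf m}\theta^{\mathbf m}\rho_{a,\mathbf m},\qquad\text{so that}\qquad0\le\rho_a^{\iota,\theta}\le2\bar\rho_a .
\]

\noindent
$\bullet$ {\bf The priors.} Draw $\theta$ from $\phi$ conditioned on $|\theta|_\infty\le1$. Given $\theta$, draw independent Poisson processes $\cQ_a$ with intensities $\rho_a^{\iota,\theta}$, and put $p:=\prod_a\prod_{q\in\cQ_a}q$. Independently draw $\mathbf x\sim\gamma_d^{\otimes n}$. Now reweight this joint law by $\prod_ip(x_i)\in(0,1]$ and normalize it.

Under the reweighted law, given $\theta$ and the processes, the inputs are i.i.d.\ from $P:=p\gamma_d/\int p\,d\gamma_d$. We take the resulting marginal law of $(\theta,P)$ as prior $\iota$. By Lemma~\ref{lem:poisson}, the density of $(\theta,\mathbf x)$ relative to $d\theta\otimes\gamma_d^{\otimes n}$ is proportional to
\begin{equation}\label{eq:joint}
\one\{|\theta|_\infty\le1\}\,\phi(\theta)\exp\Big(\sum_a\int\Big(\prod_iq(x_i)-1\Big)d\rho_a^{\iota,\theta}(q)\Big).
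\end{equation}

\noindent
$\bullet$ {\bf Part (i).} Given $(\theta,\mathbf x)$, Lemma~\ref{lem:poisson} shows that $\cQ_a$ is a Poisson process of total intensity at most $2$. It has more than $\tau$ points with probability at most $(2e/\tau)^\tau$, which is smaller than any fixed power of $1/N$. With probability at least $1-N^{-2}$, no process is that large. In that case $1-C\tau^2\eta\le p\le1$, so $dP/d\gamma_d=1+O(1/\tau)$ and $P\in\cD(\Lambda)$.

\medskip\noindent
$\bullet$ {\bf Part (ii).} Moving one input changes the exponent in \eqref{eq:joint} by $O(\tau\eta)=o(1)$. The conditional density of each input given $\theta$ and the other inputs is therefore at most $2$. Consequently any $j$ inputs have joint density at most $2^j$. The Gaussian tail bound and a union bound over $(k+1)$-tuples give $\mathbb P(\mathbf x\notin\cG)\le2N^{-2}$ under both priors. Let $\mu$ be the law of $\mathbf x$ under prior $0$, conditioned on $\cG$. It satisfies (ii).

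\medskip\noindent
$\bullet$ {\bf Part (iii).} Condition on $\mathbf x\in\cG$. By Lemma~\ref{lem:rep}, the exponent in \eqref{eq:joint} equals its value for $\iota=0$, which does not involve $\theta$, plus $\iota\sum_aF_a$. By \eqref{eq:gauss}, the law of $(\theta,\mathbf x)$ is thus proportional to
\[
\one\{|\theta|_\infty\le1\}\,\phi\big(\theta+\iota\beta(\theta,\mathbf x)\big)\,d\theta\,\mu(d\mathbf x).
\]
The map $\theta\mapsto\theta':=\theta+\iota\beta(\theta,\mathbf x)$ is affine and triangular with unit diagonal, so it is a volume-preserving bijection. We have $|\beta_a|_\infty\le1/2$ whenever the coordinates preceding $a$ lie in $[-1,1]$. By induction on $a$, the image of $\{|\theta|_\infty\le1\}$ contains $\{|\theta'|_\infty\le1/2\}$.

Hence $(\theta',\mathbf x)$ has the law $\mathcal N(0,\tau^{-2}I)\otimes\mu$ conditioned on an event of probability at least $1-CN^5e^{-\tau^2/8}$. Removing the conditioning on $\cG$ costs at most $2N^{-2}$.
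\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

\begin{proof}
Put $\kappa:=(Tn^2\ell^{r+2s})^{-1/(r+2)}\in[1/N,1]$, so that $\delta=\kappa\ell^s\tau^{-7k-4}$. In both cases $\ell\le1$ and $n\ell^r\le k$. Write $z=U_0^\top x$.

\medskip\noindent
$\bullet$ {\bf The links.} Let $\chi\ge0$ be smooth and supported in $(-1,1)^r$, with $\sum_{\mathbf c\in\mathbb Z^r}\chi(\cdot-\mathbf c)=1$. We use the indices $\mathbf c$ with $|\mathbf c|_\infty\le\tau/\ell+1$. Let $J=\lceil2\tau\rceil$, take $\psi_0$ from \eqref{eq:g0}, and define
\[
g_\theta:=\psi_0+\sum_{j=1}^J\psi_j,\qquad
\psi_j(z):=2^{-j}c_3\ell^s\sum_{\mathbf c}\chi(z/\ell-\mathbf c)\sum_{|\mathbf m|<k}\theta_{j,\mathbf c,\mathbf m}(z/\ell-\mathbf c)^{\mathbf m}.
\]
The supports have bounded overlap. For a small constant $c_3$ and all $|\theta|_\infty\le1$, we thus have $g_\theta\in\cH^s(L)$ and $|\nabla(g_\theta-\psi_0)|^2\le\lambda_0$. Any collection of these links satisfies Assumption~\ref{as:f}.

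Let $\cA$ consist of the pairs $(j,\mathbf c)$, ordered first by $j$. To $(j,\mathbf c)$ we assign the set
\[
E_{\mathbf c}:=\{x\in\Omega:\ |z/\ell-\mathbf c|_\infty<1\}.
\]
Then $|\cA|\le N^5$, and each point is covered at most $2^rJ$ times. In the second case of the lemma, the sum in Lemma~\ref{lem:shift} is $O(\tau n(n\ell^r)^k)=O(\tau N^{-3})$, as required.

The effect of the rotation on layer $j$ is
\[
D_j(x):=\psi_j(U_1^\top x)-\psi_j(U_0^\top x),\qquad0\le j\le J .
\]
The function $D_0$ does not depend on $\theta$ and is $O(\delta\tau)$ on $\Omega$. For $j\ge1$, since $2\delta\tau\le\ell$, the restriction of $D_j$ to $E_{\mathbf c}$ is a linear form in $O(1)$ coordinates of layer $j$. Its coefficient functions are $O(2^{-j}\delta\tau)$. We will use layer $j$ to absorb $D_{j-1}$, which makes the shift triangular.

\medskip\noindent
$\bullet$ {\bf Truncated interpolation.} Fix $\mathbf c$, and write $\zeta_i=z_i/\ell-\mathbf c$ for the at most $k$ inputs in $E_{\mathbf c}$. The products below run over the other inputs $i'\neq i$ in $E_{\mathbf c}$. The polynomial
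\[
\Pi_i(\zeta):=\prod_{i'\ne i}\frac{(\zeta-\zeta_{i'})^\top(\zeta_i-\zeta_{i'})}{|\zeta_i-\zeta_{i'}|^2}
\]
has degree less than $k$, equals $1$ at $\zeta_i$, and vanishes at the other points.

Let $\omega\ge0$ be smooth and supported in $\{1/2\le|u|\le2\}$, with $\sum_{l\in\mathbb Z}\omega(2^lu)=1$ for $u\ne0$. Define
\[
w_{i,\mathbf c}:=\sum_{(l_{i'}):\ \prod_{i'}2^{l_{i'}}\le1/\kappa}\ \prod_{i'\ne i}\omega\big(2^{l_{i'}}(\zeta_i-\zeta_{i'})\big)\in[0,1].
\]
The points lie in a bounded set, so only exponents $l_{i'}\ge-C$ contribute and the sum has $O(\tau^k)$ terms. A point that is alone in $E_{\mathbf c}$ has weight $1$. In general,
\begin{equation}\label{eq:crowded}
w_{i,\mathbf c}<1\quad\Longrightarrow\quad\prod_{i'\ne i}|\zeta_i-\zeta_{i'}|\le2^k\kappa .
\end{equation}
With $\tilde\omega(u):=\omega(u)u/|u|^2$, we have
\[
w_{i,\mathbf c}\Pi_i(\zeta)=\sum_{(l_{i'})}\ \prod_{i'\ne i}2^{l_{i'}}(\zeta-\zeta_{i'})^\top\tilde\omega\big(2^{l_{i'}}(\zeta_i-\zeta_{i'})\big),
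\]
with the same range of summation. This formula also defines the left side on the null set where points coincide. By Lemma~\ref{lem:fourier} and submultiplicativity, each coefficient of this polynomial in $\zeta$ has norm $\|\cdot\|_\otimes=O(\tau^k/\kappa)$.

\medskip\noindent
$\bullet$ {\bf The shift.} Let $\beta_{j,\mathbf c}(\theta,\mathbf x)$ be the coefficient vector of the polynomial
\[
\frac{2^j}{c_3\ell^s}\sum_{i:\,x_i\in E_{\mathbf c}}D_{j-1}(x_i)\,w_{i,\mathbf c}\,\Pi_i(\zeta).
\]
It is symmetric in the inputs and affine in layer $j-1$. The norms of its coefficients sum to
\[
O\big(\delta\tau^{k+1}/(\kappa\ell^s)\big)=O(\tau^{-6k-3}).
\]
Lemma~\ref{lem:shift} therefore applies. Under prior $\iota$ we use the task $(g_\theta,P)$ and the subspace $U_\iota$. Both assumptions then hold with probability at least $1-TN^{-2}$.

Let $\mathbf x\in\cG$, $|\theta|_\infty\le1$ and $\theta'=\theta+\beta(\theta,\mathbf x)$. The interpolation property gives
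\[
g_{\theta'}(z_i)=g_\theta(z_i)+\sum_{j=0}^{J-1}D_j(x_i)\sum_{\mathbf c}\chi(z_i/\ell-\mathbf c)\,w_{i,\mathbf c},
\]
whereas $g_\theta(U_1^\top x_i)=g_\theta(z_i)+\sum_{j=0}^JD_j(x_i)$. Call $i$ \emph{crowded} if $w_{i,\mathbf c}<1$ for some $\mathbf c$ with $x_i\in E_{\mathbf c}$. Since $2^{-J}\le1/N$, we obtain
\begin{equation}\label{eq:res}
g_\theta(U_1^\top x_i)=g_{\theta'}(U_0^\top x_i)+\Delta_i,\qquad|\Delta_i|\lesssim\delta\tau\big(\one\{i\text{ crowded}\}+1/N\big).
\end{equation}

\noindent
$\bullet$ {\bf Comparing the laws.} The pair $(\theta',\mathbf x)$ determines $\theta$, so we may regard $\Delta_i$ as a function of this pair. Set $\Delta_i=0$ when the corresponding $\theta$ has $|\theta|_\infty>1$. Let $\mathbb Q_\iota$ be the law of $(\mathbf x,\mathbf y)$ when
\[
(\theta',\mathbf x)\sim\mathcal N(0,\tau^{-2}I)\otimes\mu,\qquad y_i=g_{\theta'}(U_0^\top x_i)+\iota\Delta_i+\xi_i .
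\]
By Lemma~\ref{lem:shift}(iii) and \eqref{eq:res}, the law of the data of one task under prior $\iota$ is within $O(N^{-2})$ of $\mathbb Q_\iota$ in total variation. By data processing,
\[
{\rm KL}(\mathbb Q_1\,\|\,\mathbb Q_0)\le\frac1{2\sigma^2}\sum_i\EE\Delta_i^2 .
\]

For $1\le m<k$, a dyadic decomposition shows that the set $\{(u_1,\dots,u_m)\in[-2,2]^{rm}:\prod_j|u_j|\le2^k\kappa\}$ has volume $O(\kappa^r\tau^k)$. From \eqref{eq:crowded} and Lemma~\ref{lem:shift}(ii), we get
\[
\mu(i\text{ crowded})\lesssim\sum_{m=1}^{k-1}(n\ell^r)^m\kappa^r\tau^k\lesssim n\ell^r\kappa^r\tau^k .
\]
Using $Tn^2\ell^{r+2s}\kappa^{r+2}=1$, we conclude that
\[
T\cdot{\rm KL}(\mathbb Q_1\,\|\,\mathbb Q_0)\lesssim Tn^2\ell^r\kappa^r\delta^2\tau^{k+2}+\tau^2/N=\tau^{-13k-6}+\tau^2/N=o(1).
\]
By Pinsker's inequality, the laws of the $T$ tasks differ in total variation by $o(1)+O(TN^{-2})=o(1)$.
\end{proof}

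\subsection{Proof of Lemma~\ref{lem:hide2}}\label{app:hide2}

\begin{proof}
We use the links
\[
g(z)=c_4\cos(e^\theta u^\top z+\varphi),\qquad\theta\in[-1,1].
\]
Here $u$ is uniform on the unit sphere of $\RR^r$ and $\varphi$ is uniform on $[0,2\pi]$. They are independent of each other and of $(\theta,P)$. For small $c_4$, every such link belongs to $\cH^s(L)$ and satisfies $\int\nabla g\nabla g^\top d\gamma_r\succeq c\,uu^\top$. Since $\EE uu^\top=I/r$, Assumption~\ref{as:f} holds with probability $1-o(1)$ for $T$ independent tasks, provided $\lambda_0$ is small.

If $n=1$, take $\theta=0$ and $P=\gamma_d$. The response has the law of $c_4\cos\varphi+\xi$ and is independent of the input, whatever the subspace. This proves the second claim. From now on, let $n=2$.

\medskip\noindent
$\bullet$ {\bf The law of a pair.} Put $\Delta_\iota:=U_\iota^\top(x_1-x_2)$. Given $(\theta,\mathbf x)$, the responses under $U_\iota$ have density $H_t$ with $t=e^\theta|\Delta_\iota|$, where $H_t$ is the density of
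\[
\big(c_4\cos(\varphi+tu_1/2)+\xi_1,\ \ c_4\cos(\varphi-tu_1/2)+\xi_2\big).
\]
Since $u_1$ is symmetric, $H_t$ is even in $t$. Let $\phi_\sigma$ be the density of the noise pair. Uniformly in $t$, we have
\[
|\partial_t^2H_t(y)|\le Ce^{C|y|}\phi_\sigma(y),\qquad H_t(y)\ge ce^{-C|y|}\phi_\sigma(y).
\]
A Taylor expansion at $t=0$ therefore gives
\begin{equation}\label{eq:fourth}
{\rm KL}(H_t\,\|\,H_{t'})\le\int\frac{(H_t-H_{t'})^2}{H_{t'}}\lesssim t^4+t'^4 .
\end{equation}

\noindent
$\bullet$ {\bf The shift.} Let $h=T^{-1/(r+4)}/\tau$, so that $\delta=h\tau^{-16}$. With $\omega$ as in Appendix~\ref{app:hide}, define on $\Omega^2$
\[
w:=\sum_{l:\ 2^l\le1/h}\omega(2^l\Delta_0),\qquad\Gamma:=w\,\frac{|\Delta_1|^2-|\Delta_0|^2}{|\Delta_0|^2},\qquad\beta:=\tfrac12\log(1+\Gamma),
\]
with $\Gamma=0$ if $\Delta_0=0$. Note that $w=1$ when $|\Delta_0|\ge2h$.

Each coordinate of $\Delta_1-\Delta_0$ is a difference of two functions of one input, so it has norm $\|\cdot\|_\otimes\le4\delta\tau$. Write $|\Delta_1|^2-|\Delta_0|^2=2\Delta_0^\top(\Delta_1-\Delta_0)+|\Delta_1-\Delta_0|^2$. Applying Lemma~\ref{lem:fourier} to $\omega(z)z/|z|^2$ and $\omega(z)/|z|^2$ gives
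\[
\|\Gamma\|_\otimes\lesssim\sum_{2^l\le1/h}\big(2^l\delta\tau+4^l\delta^2\tau^2\big)\lesssim\tau^{-15}.
\]
The power series of the logarithm then gives $\|\beta\|_\otimes\lesssim\tau^{-15}$. The function $\beta$ is symmetric, and we let it vanish on single points. We apply Lemma~\ref{lem:shift} with $k=2$ and the single set $\Omega$. Assumption~\ref{as:x} then holds with probability at least $1-TN^{-2}$.

\medskip\noindent
$\bullet$ {\bf Comparing the laws.} Up to total variation $O(N^{-2})$, the data of one task under prior $\iota$ are generated as follows. Draw $(\theta',\mathbf x)\sim\mathcal N(0,\tau^{-2})\otimes\mu$, and then draw the responses from $H_{t_\iota}$, where
\[
t_0=e^{\theta'}|\Delta_0|,\qquad t_1=e^{\theta'-\beta}|\Delta_1| .
\]
If $|\Delta_0|\ge2h$, then $e^\beta=|\Delta_1|/|\Delta_0|$ and $t_0=t_1$. The opposite event has $\mu$-probability $O(h^r)$, and on it $t_0,t_1\lesssim e^{\theta'}h$. By \eqref{eq:fourth} and $\EE e^{4\theta'}\lesssim1$, the divergence over $T$ tasks is $O(Th^{r+4})=o(1)$. Pinsker's inequality completes the proof.
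\end{proof}

\section{Other Definitions and Lemmas}

The first three lemmas are standard.

\begin{lemma}[Occupancy Bounds \cite{DR}]\label{lem:na}
Place balls independently into boxes, with possibly different distributions. Let $Z$ be a sum of $\{0,1\}$-valued nondecreasing functions of the box counts, where different functions depend on disjoint sets of boxes. Then $\mathbb P(Z\le\EE Z/2)\le e^{-\EE Z/8}$ and $\mathbb P(Z\ge2\EE Z)\le e^{-\EE Z/3}$.
\end{lemma}

\begin{lemma}[Bernstein's Inequality \cite{Ver}]\label{lem:bern}
Let $Z_1,\dots,Z_m$ be independent, with sub-exponential norms at most $a$. For $u>0$, with probability at least $1-2e^{-u}$, we have $|\sum_i(Z_i-\EE Z_i)|\le Ca(\sqrt{mu}+u)$.
\end{lemma}

\begin{lemma}[Poisson Products \cite{Kingman}]\label{lem:poisson}
Let $\cQ$ be a Poisson process with finite intensity $\rho$, and let $0\le f\le1$. Then $\EE\prod_{q\in\cQ}f(q)=\exp\int(f-1)\,d\rho$. After reweighting by $\prod_{q\in\cQ}f(q)$ and normalizing, $\cQ$ is a Poisson process with intensity $f\rho$.
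\end{lemma}

\begin{lemma}\label{lem:fourier}
Let $f\in C_c^\infty(\RR^r)$, and let $\zeta:E\to\RR^r$ be bounded and measurable. The function $(x,x')\mapsto f(\zeta(x)-\zeta(x'))$ has norm $\|\cdot\|_\otimes\le C_f$, where $C_f$ depends only on $f$.
\end{lemma}

\begin{proof}
Periodize $f$ with a period so large that its values on $\zeta(E)-\zeta(E)$ are unchanged. The sum of the absolute values of the Fourier coefficients is a Riemann sum. As the period grows, it tends to $(2\pi)^{-r}\int|\hat f|<\infty$. Each Fourier mode is a product of a function of $x$ and a function of $x'$, both of modulus one. Separating real and imaginary parts changes the bound by at most a factor $4$.
\end{proof}

\end{document}
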